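# Quantum-accelerated backjumping and its limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum algorithms speed up the backtracking search of constraint programming (CP) almost quadratically when the search backtracks chronologically. We determine how much of this speedup survives under conflict-directed backjumping. We assume binary branching, and that propagation, branching and conflict explanation depend only on the current node. If the classical solver visits $T$ nodes and makes $J$ jumps in a tree of depth $L$, a quantum algorithm reproduces its output with $\sqrt{T(J+1)}\,\mathrm{poly}(L)$ queries and gates, in polynomial space. For $J\ge T^{\Omega(1)}$ we prove a matching query lower bound, which holds even with a static variable order, a monotone propagator and minimal explanations. In particular, there are instances on $O(\log T)$ Boolean variables that backjumping solves in $T$ nodes and that require $\Omega(T/\log^3T)$ quantum queries to the propagator. We also give an obstruction that uses no oracle. With an explicit polynomial-size propagator, backjumping can carry out any deterministic time-$\tau$, polynomial-space search for a unique $m$-bit witness in $\tau^{1+\epsilon}2^{o(m)}$ nodes, up to polynomial factors. A general polynomial speedup of backjumping would therefore speed up every such search with $\tau=2^{\Omega(m)}$.

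## 1 Introduction

Constraint programming (CP) solves combinatorial problems by tree search, and it has two ways of keeping the tree small. *Look-ahead* uses inference to prune a node before the search descends from it. *Look-back* uses the reasons for past failures to prune parts of the tree that have not yet been reached. The basic look-back method is conflict-directed backjumping (CBJ) [5, 6]: when a subtree fails for reasons that do not involve some decision, the alternative to that decision is skipped. CBJ can save orders of magnitude even in a solver that maintains domain consistency [7].

Booth, O'Gorman, Marshall, Hadfield and Rieffel [1] showed how to combine look-ahead with the quantum backtracking algorithms of [2, 3, 4]. A branch-and-infer search that visits $T$ nodes then costs about $\sqrt T$ quantum steps. These algorithms require that a node alone determine its children. Backjumping violates this requirement, because whether a second child is explored depends on the whole search below the first. One can switch backjumping off before applying the quantum algorithm, but this may enlarge the tree exponentially.

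In this paper we ask whether a solver can have both backjumping and a quantum speedup. The answer depends on how often it jumps. Let $T$ be the number of nodes that CBJ visits, $J$ the number of jumps it makes, and $L$ the depth of the tree. Throughout, branching is binary, and the solver's behavior at a node depends only on that node. Our contributions are the following.

i. We give a quantum algorithm that returns the output of CBJ using $\sqrt{T(J+1)}\,\mathrm{poly}(L)$ queries and gates and $\mathrm{poly}(L)$ qubits (Theorem 1). For $J=0$ this recovers the quadratic speedup of chronological backtracking.

ii. We show that the dependence on $T$ and $J$ is optimal. For every fixed $\gamma>0$ and $T^\gamma\le J\le T$, we construct instances of depth $O(\log T)$ that need $\Omega(\sqrt{TJ}/\log^3T)$ quantum queries to the propagator (Theorem 2). Taking $J=T$ shows that backjumping has no general black-box quantum speedup beyond polylogarithmic factors.

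iii. We show that CBJ with an explicit polynomial-size propagator can carry out any deterministic polynomial-space search for a unique, efficiently verifiable $m$-bit witness. Time $\tau$ becomes $\tau^{1+\epsilon}2^{o(m)}$ nodes, up to polynomial factors (Theorem 3). This limits even those quantum algorithms that inspect the code of the propagator.

Section 2 gives background on backjumping and Section 3 discusses related work. Section 4 states the quantum tools we use. Section 5 presents the algorithm, Section 6 proves the two limitations, and Section 7 concludes.

## 2 Backjumping background

### 2.1 Conflict-directed backjumping

A node of the search tree $\mathcal T$ is a string $a$ of at most $L$ binary branching decisions. This covers 2-way branching and domain splitting, with static or dynamic heuristics. A function $F$ performs the propagation along $a$ and reports that $a$ is a *solution*, a *dead end*, or *indeterminate*. An indeterminate node has depth less than $L$ and has children $a0$ and $a1$. All other nodes are leaves.

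At a dead end, $F$ also returns a *conflict set* $C_a\subseteq[|a|]=\{1,\dots,|a|\}$, the levels of the decisions responsible for the failure. We write $\mathcal T(a)$ for the subtree rooted at $a$.

**Algorithm 1:** $\mathrm{CBJ}(a)$

1. If $a$ is a solution, output it and stop the whole search.
2. If $a$ is a dead end, return $C_a$.
3. Let $l=|a|+1$.
4. Let $C^0=\mathrm{CBJ}(a0)$. If $l\notin C^0$, return $C^0$.
5. Let $C^1=\mathrm{CBJ}(a1)$. If $l\notin C^1$, return $C^1$.
6. Return $(C^0\cup C^1)\setminus\{l\}$.

The search starts at the root and reports infeasibility if that call returns. We let $T$ be the number of calls. A return at line 4 or 5 is a *jump*, and $J\le T$ is the number of jumps. A backjump over several levels thus counts once per level.

**Example 2.1.** Take Boolean variables $u_0,u_1,t$ in this order. For some $b\in\{0,1\}$, suppose that both values of $t$ conflict with $u_b=0$. After $(u_0,u_1)=(0,0)$ fails, chronological backtracking tries $(0,1)$ whatever $b$ is. CBJ tries $(1,0)$ if $b=0$ and $(0,1)$ if $b=1$. A bit discovered inside the failed subtree has been written into the current assignment.

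### 2.2 Static monotone instances

Our algorithm works for every $F$. Our lower bounds hold for a much narrower class.

**Definition 2.1** (Static monotone instance). The instance consists of an ordered list of $n$ Boolean variables and a family of partial assignments called *nogoods*. Its *propagator* $P$ takes any partial assignment $\rho$ and reports whether $\rho$ *fails*, that is, contains a nogood. A solution is a complete assignment that does not fail. Node $a$ assigns the values $a$ to the first $|a|$ variables, and is a dead end if it fails. Its conflict set consists of the variables of an inclusion-minimal failing subassignment.

Here $L=n$, and we identify variables with their levels. Conflict sets are sound by definition, so CBJ decides these instances correctly. A minimal conflict can be found with $n$ calls to $P$, by trying to unassign each variable in turn (see [8] for faster methods). Our bounds on the cost of CBJ hold whichever minimal conflicts are chosen.

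## 3 Related work

Montanaro [2] gave the quantum walk algorithm for backtracking, and Jarret and Wan [4] improved it. Ambainis and Kokainis (AK) [3] made the cost depend on the number of nodes the classical search actually visits. Booth et al. [1] added propagation and proposed exploring the tree in consecutive chunks. Later work treats best-first heuristics and branch-and-bound [9], and static AND/OR trees that are searched in full [10]. None of these results covers pruning by conflict sets. El Maouaki et al. [11] point out this gap and use Grover search to guide a classical solver heuristically. We know of no earlier general quantum speedup, or no-speedup result, for CBJ.

The form of our bound resembles the $O(\sqrt{TG})$ bound of Lin and Lin [12] for a classical algorithm whose query answers can be guessed with $G$ mistakes. Their bound does not give ours, since the shape of the tree and the conflict sets can be unpredictable even when $J=0$.

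Chen and van Beek [7] showed that some dynamic variable ordering always lets chronological backtracking match CBJ. That ordering is built from the completed CBJ run, so it is not available to a quantum backtracking algorithm.

Several of our techniques have precedents. The algorithm uses chunks as in [1, 3], and separates large from small subtrees as in AK's formula evaluation. The lower bound treats each Hamming weight separately to obtain monotonicity, as in Berkowitz's slice functions [13]. It hides a short refutation in the choice of branching variables, an idea that appears in the work of Alekhnovich and Razborov [14]. The recursion in Section 6.4 resembles Bennett's reversible simulation [15].

## 4 Quantum resources and data access

A query applies $F$ or $P$ in superposition through the usual reversible oracle. No QRAM is needed. We write $O^*(\cdot)$ to suppress factors polynomial in $L$, and *cost* counts both queries and gates. Logarithms are base 2.

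A *chunk* of a tree is an initial segment of the order in which depth-first search (DFS) enters its nodes. It is specified by the path to its last node.

**Fact 1** (AK [3, Theorem 7 and Lemma 8]). *Suppose that a tree of depth at most $L$, with at most two children per node, is given by local oracles. Each of the following can be done with error $2^{-\mathrm{poly}(L)}$.*

*(a) Decide whether some node is marked, at cost $O^*(\sqrt\chi)$. Here $\chi$ is the number of nodes DFS enters until it finds a marked node or exhausts the tree.*

*(b) Given $\chi$, produce at cost $O^*(\sqrt\chi)$ a chunk of at most $3\chi/2$ nodes that either has at least $\chi/2$ nodes or is the whole tree.*

These procedures use $\mathrm{poly}(L)$ qubits and measurements. When a bound on $\chi$ is known, (a) can therefore be run coherently and uncomputed, and can serve as an oracle for another search. We make $2^{O(L)}$ subroutine calls in total, so their combined error can be made negligible.

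The lower bound uses two standard results.

**Fact 2** (Ambainis [16]). *Let a nonempty relation join 0-inputs to 1-inputs of a Boolean function, so that every input involved has at least $\Delta$ partners. Let $l_{X,i}$ be the number of partners of $X$ that differ from it at position $i$. If $l_{X,i}\,l_{X',i}\le l$ whenever partners $X,X'$ differ at $i$, then the function needs $\Omega(\Delta/\sqrt l)$ quantum queries.*

**Fact 3** (Hybrid argument [17]). *Let $P_0$ be a fixed oracle and $P$ a random one, with $\Pr[P(\rho)\ne P_0(\rho)]\le\delta$ for every $\rho$. The output distributions of a $q$-query algorithm on $P$ and on $P_0$ have expected total variation distance at most $2q\sqrt\delta$.*

## 5 Quantum-accelerated backjumping

**Theorem 1.** *There is a quantum algorithm that, given $L$ and access to any $F$ as in Section 2.1, with probability at least $2/3$ returns the output of CBJ at cost $O^*(\sqrt{T(J+1)})$. It uses $\mathrm{poly}(L)$ qubits and does not need to know $T$ or $J$.*

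Between jumps, CBJ is an ordinary DFS, so we locate the next jump by quantum search and then rebuild the solver's stack. The difficulty is that a jump is caused by a property of an entire subtree, whose size is unknown.

### 5.1 Chronological segments

Call a node $c$ *idle* if no dead end in $\mathcal T(c)$ has $|c|$ in its conflict set. In particular, solutions are idle. Let
$$U(c)=[|c|]\cap\bigcup_{\text{dead ends }c'\in\mathcal T(c)}C_{c'}.$$
For a node $a$, let $e(a)$ be the first node in the post-order of $\mathcal T(a)$ that is idle or equal to $a$. The *segment* of $a$ consists of the nodes that DFS from $a$ has entered by the time it finishes $e(a)$. Let $\chi(a)$ be their number.

**Lemma 1.** *Until the call at $e(a)$ ends, $\mathrm{CBJ}(a)$ enters the same nodes as DFS. Every node $c$ that precedes $e(a)$ in post-order returns $U(c)$. If $e(a)$ is a solution, the search stops there. Otherwise it returns $U(e(a))$, and if $e(a)\ne a$ its parent jumps.*

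*Proof.* Use induction along the post-order. A leaf before $e(a)$ is not idle, so it is a dead end and returns its value of $U$. Every node $c$ before $e(a)$ has $|c|\in U(c)$, so its parent does not jump when $c$ returns. Hence an internal node at or before $e(a)$ reaches line 6 and returns its value of $U$. Finally, if $e(a)\ne a$, then $e(a)$ is idle, so $|e(a)|\notin U(e(a))$. ∎

### 5.2 Subroutine: Detecting an idle node

A node of a chunk $\mathcal K$ is *closed* if its entire subtree lies in $\mathcal K$. This can be read off from the path that specifies $\mathcal K$ and the value of $F$ at the end of that path. The closed nodes form an initial segment of the post-order.

**Lemma 2.** *Given a chunk $\mathcal K$ of at most $\chi$ nodes and a node $b\in\mathcal K$, we can decide whether $\mathcal T(b)$ contains a closed idle node at cost $O^*(\sqrt\chi)$, with error $2^{-\mathrm{poly}(L)}$.*

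*Proof.* In this proof, descendants are taken within $\mathcal K$ and include the node itself. Let $I$ be the least integer with $2^I>\chi$. We may assume $I=O(L)$.

*Sampling.* For $0\le i<I$, let $Z_i$ be the union of $\kappa$ independent samples of nodes. Each sample is pairwise independent and has density $2^{-i}$. For instance, it can be the zero set of a random affine map from node labels to $i$ bits.

A sample meets a fixed set of $2^i$ nodes in a number of nodes with mean 1 and second moment at most 2. It therefore hits that set with probability at least $1/2$. For a suitable $\kappa=O(L)$, a union bound and Markov's inequality show that, with probability at least $0.9$, the following hold for all $i$:

1. If a node has at least $2^i$ descendants, one of its first $2^i$ descendants in DFS order is in $Z_i$.
2. $|Z_i\cap\mathcal K|\le20I\kappa\chi2^{-i}$.

Assume that both properties hold.

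*Size classes.* Let $H_i$ be the set of descendants of $b$ that have a descendant in $Z_i$, and let $H_I=\emptyset$. Each nonempty $H_i$ is a tree rooted at $b$. By property 2 it has $O^*(\chi2^{-i})$ nodes.

By property 1, a DFS that tests membership in $H_i$ ends within $2^i$ nodes, whichever the answer is. So Fact 1(a) tests membership at cost $O^*(2^{i/2})$. Also, a descendant of $b$ outside $H_i$ has fewer than $2^i$ descendants, and this remains true for $i=I$.

*Search.* Since $H_0$ contains all descendants of $b$ and $H_I$ is empty, each descendant lies in some $H_i\setminus H_{i+1}$. For each $i<I$, apply Fact 1(a) to the tree $H_i$. Mark a node if it is closed, lies outside $H_{i+1}$, and is idle.

A node that passes the first two tests has a subtree of fewer than $2^{i+1}$ nodes, so Fact 1(a) tests idleness at cost $O^*(2^{i/2})$. Listing the children of a node in $H_i$ has the same cost. The search of $H_i$ therefore costs
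$$O^*\big(\sqrt{\chi2^{-i}}\big)\cdot O^*\big(2^{i/2}\big)=O^*(\sqrt\chi).$$

There are $O(L)$ values of $i$. To handle bad samples, cut the procedure off at this cost bound, repeat it $\mathrm{poly}(L)$ times with fresh samples, and take the majority. ∎

### 5.3 The full search

*Proof of Theorem 1.* We maintain the recursion stack of CBJ classically. Suppose CBJ is about to enter a node $a$.

*Finding $e(a)$.* For $\chi=1,2,4,\dots$, use Fact 1(b) to generate a chunk of $\mathcal T(a)$, and apply Lemma 2. If the chunk has a closed idle node, descend from $a$. At each step move to the first child whose subtree contains a closed idle node, and stop when neither child has one. This finds the first such node in post-order, which is $e(a)$. If there is no closed idle node and the chunk is all of $\mathcal T(a)$, then $e(a)=a$. One of these cases occurs once $\chi\ge2\chi(a)$, so the cost is $O^*(\sqrt{\chi(a)})$.

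*Rebuilding the stack.* If $e(a)$ is a solution, output it. Otherwise compute $U(e(a))$, and compute $U(c)$ for every left child $c$ that hangs off the path from $a$ to the parent of $e(a)$. There are $O(L)$ such sets, and all their subtrees lie in the segment. Each element is decided by one use of Fact 1(a), so the cost is again $O^*(\sqrt{\chi(a)})$.

By Lemma 1, the path and these sets give the stack at the moment when $e(a)$ returns. Continue Algorithm 1 classically until it ends or is about to enter another node, where a new segment begins.

*Total cost.* The segments are disjoint sets of nodes visited by CBJ, so $\sum_a\chi(a)\le T$. Every segment after the first begins at the right child of a node that an earlier segment left on the stack. A segment leaves at most $L$ nodes there, and leaves none unless $e(a)\ne a$. In that case the parent of $e(a)$, which belongs to the segment, jumps. So there are at most $1+LJ$ segments. By the Cauchy–Schwarz inequality,
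$$\sum_a\sqrt{\chi(a)}\le\sqrt{T(1+LJ)}.$$
The stack, the chunk paths and the hash functions all take $\mathrm{poly}(L)$ space. ∎

Jumps near the leaves can be absorbed into the oracle. Call a call of CBJ *long* if it visits more than $\theta$ nodes, and let $J_\theta$ be the number of long calls that end with a jump.

**Corollary 1.** *For any given $1\le\theta\le T$, the output of CBJ can be computed with $O^*(\sqrt{\theta T(J_\theta+1)})$ quantum queries.*

*Proof.* Define $F_\theta(a)$ by running $\mathrm{CBJ}(a)$ for at most $\theta$ calls. It reports the outcome if the run ends, and "indeterminate" otherwise. This takes $O(\theta)$ queries. The internal nodes that CBJ visits under $F_\theta$ are the long calls of the original run, and there are at most $T/\theta$ of them at each depth. So the new run has $O(LT/\theta)$ calls and $J_\theta$ jumps. Apply Theorem 1 to $F_\theta$. ∎

## 6 Limits of quantum-accelerated backjumping

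Example 2.1 suggests that a jump can act as a write to memory. We use this to make CBJ run a long computation whose result is a string $w$. We then add constraints that are easy to solve once $w$ has been written, and that reveal almost nothing before then. The second step is needed because a quantum algorithm only has to solve the instance and need not follow the classical run.

### 6.1 A register machine

The machine has $k$ ordered registers. Each is empty or holds a bit, and all start empty. A step writes a bit into an empty register *and empties all later registers*. The first $m$ registers are outputs, and the machine halts when they are all full.

A *program* specifies, for each non-halting state $A$:

- an empty register $g(A)$;
- a bit $\beta(A)$;
- a set $Y(A)\subseteq\{0,1\}^d$.

The step writes $\beta(A)$ into $g(A)$ if $Y(A)$ is empty, and writes $1-\beta(A)$ otherwise.

Introduce variables $u_{1,0}<u_{1,1}<u_{2,0}<\dots<u_{k,1}$, and identify a state with the set $A=\{u_{i,b}:\text{register }i\text{ holds }b\}$. A step adds one variable $u^*$ to $A$ and removes all later ones. A run with output $w$ makes its last write to register $m$, so it ends in the state $A_w=\{u_{i,w_i}:i\in[m]\}$.

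### 6.2 Encoding the machine as a CSP

The construction takes a program and a string $w\in\{0,1\}^m$, which need not be the program's output. It also uses $M$ variables $v_1,\dots,v_M$ and two public encodings:

- a map $V$ that gives each $w'\in\{0,1\}^m$ a set $V(w')$ of $r\ge1$ of the $v$-variables;
- a linear map $E:\mathbb F_2^m\to\mathbb F_2^M$.

We call $E$ *good* if every assignment to at least $2m$ coordinates agrees with $E(w')$ for at most $2M^2$ strings $w'$. A uniformly random $E$ is good with probability at least $1-2^{-m}$. Indeed, let $\ell=\lceil2\log M\rceil+1$. If $E$ is not good, some $2m$ coordinates vanish on some $\ell$-dimensional subspace. This has probability at most $M^{2m}2^{m\ell}2^{-2m\ell}\le2^{-m}$.

The $n$ variables of the instance are ordered in five blocks:
$$z_1,\dots,z_m;\quad u_{1,0},\dots,u_{k,1};\quad v_1,\dots,v_M;\quad y_1,\dots,y_d;\quad t_1,\dots,t_{6k+3}.$$
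For a set $A$ of $u$-variables, let $p(A)=3(2k-|A|)$, and write $A=1$ for the assignment of 1 to all its members. Write $t_{\le i}=0$ for $t_1=\dots=t_i=0$. Let $\sigma$ be the complete assignment in which $z=w$, every $u$-variable is 1, $v=E(w)$, and every $y$- and $t$-variable is 0.

The first four families of nogoods run the machine. They do not depend on $w$.

- **(N1)** $\{t_i=1\}$, for every $i$.
- **(N2)** $\{A=1,\ u_{g(A),\beta(A)}=0,\ y=\eta,\ t_{\le p(A)+1}=0\}$, for every non-halting state $A$ and every $\eta\notin Y(A)$.
- **(N3)** $\{A=1,\ u_{g(A),1-\beta(A)}=0,\ t_{\le p(A)+2}=0\}$, for every non-halting state $A$.
- **(N4)** $\{A=1,\ u=0,\ t_{\le p(A)+3}=0\}$, for every set $A$ of $u$-variables and every $u$-variable $u\notin A$.

The remaining families depend on $w$.

- **(N5)** $\{z_1=w_1,\dots,z_{j-1}=w_{j-1},\ z_j=1-w_j,\ A_w=1\}\cup\alpha$, for every $j\in[m]$ and every assignment $\alpha$ to $V(w)$.
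- **(N6)** $\{u_{i,0}=u_{i,1}=1\}\cup\alpha$, for every $i\in[m]$ and every assignment $\alpha$ to at least $2m$ of the $v$-variables that disagrees somewhere with $E(w)$.
- **(N7)** $\{z=w,\ x=1-\sigma(x)\}$, for every variable $x$ outside the $z$-block.
- **(N8)** $\{z=w\}$.

Let $\mathcal I_1$ be the instance with nogoods (N1)–(N7), and let $\mathcal I_0$ have (N8) as well.

**Lemma 3.** *The only solution of $\mathcal I_1$ is $\sigma$, and $\mathcal I_0$ has no solution.*

*Proof.* Every nogood in (N1)–(N7) disagrees with $\sigma$ somewhere. Conversely, in any solution (N1) forces all $t$-variables to 0. Then (N4) forces all $u$-variables to 1, (N5) forces $z=w$, and (N7) forces the rest. Finally, (N8) excludes $\sigma$. ∎

**Lemma 4.** *Suppose the program halts after $\mu$ steps with output $w$. On both $\mathcal I_0$ and $\mathcal I_1$, CBJ makes $O(mn(\mu2^d+2^r))$ calls and $O(mn(\mu+2^r))$ jumps.*

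*Proof.* Fix a value $\zeta\ne w$ of the $z$-block, and let $j$ be the first position where it differs from $w$. For a state $A$, let $\langle A\rangle$ be the node that assigns $\zeta$ to $z$, 1 to $A$, and 0 to the other $u$-variables. This node does not fail. No node below it contains a nogood from (N6)–(N8).

*The call at a non-halting state.* Let $u^*$ be the variable that the machine adds to $A$. We claim that the call at $\langle A\rangle$ returns $A\cup\{u^*\}$.

Some output register is empty, so (N5) does not apply. CBJ sets the $v$-block to 0 and starts to enumerate values $\eta$ of $y$. For each $\eta$ it sets $t_1,t_2,\dots$ to 0 until a failure occurs. A nogood from (N2)–(N4) with set $A'$ can apply only if $A'\subseteq A$, and $A'\subsetneq A$ implies $p(A')\ge p(A)+3$. So the first failure is:

- at $t_{p(A)+1}$, by (N2), if $\eta\notin Y(A)$;
- at $t_{p(A)+2}$, by (N3), if $\eta\in Y(A)$.

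In both cases the failing node contains exactly one nogood, and that nogood includes every assigned $t$-variable. Each of these variables is then tried with value 1, where only (N1) applies. Thus, without any jump, the call at $\eta$ returns
$$A\cup\{u_{g(A),\beta(A)}\}\cup\{y_1,\dots,y_d\}\quad\text{or}\quad A\cup\{u_{g(A),1-\beta(A)}\},$$
respectively.

If $Y(A)$ is empty, CBJ enumerates all $\eta$ without a jump and obtains $A\cup\{u_{g(A),\beta(A)}\}$. Otherwise, at the first $\eta\in Y(A)$ it jumps over the whole $y$-block with the set $A\cup\{u_{g(A),1-\beta(A)}\}$. In either case the set is $A\cup\{u^*\}$, and CBJ then jumps over the $v$-block. This proves the claim, with $O(n2^d)$ calls and $O(n)$ jumps.

*The call at the halting state.* Below $\langle A_w\rangle$, every branch first fails when the last variable of $V(w)$ is assigned. The failing node contains exactly one nogood, from (N5), so its conflict set is $\{z_1,\dots,z_j\}\cup A_w\cup V(w)$. CBJ therefore tries both values of the variables in $V(w)$, and only the value 0 of the others. It returns $\{z_1,\dots,z_j\}\cup A_w$ after $O(n2^r)$ calls.

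*Moving between states.* The call at $\zeta$ first descends to $\langle\emptyset\rangle$. We maintain the following invariant: on reaching $\langle A\rangle$, the set $C^0$ stored at each $u\in A$ is $\{u'\in A:u'\le u\}$.

Suppose $\langle A\rangle$ returns $A\cup\{u^*\}$, and follow the recursion upward. At a variable $u>u^*$ outside $A$, CBJ jumps. At a variable $u>u^*$ in $A$, it executes line 6, and by the invariant the stored set adds nothing. It arrives at $u^*$, whose current value is 0, with the set
$$A'=\{u\in A:u<u^*\}\cup\{u^*\}.$$
This is the next state of the machine. CBJ stores $A'$ as $C^0$, sets $u^*=1$, and descends to $\langle A'\rangle$, so the invariant is preserved. This takes $O(n)$ calls and jumps.

After $\mu$ steps CBJ reaches $\langle A_w\rangle$. The same upward pass then crosses the entire $u$-block, and the call at $\zeta$ returns $\{z_1,\dots,z_j\}$.

*The $z$-block.* CBJ now jumps back to $z_j$, so it visits at most one $\zeta$ for each $j$. It may also visit $z=w$. In $\mathcal I_0$ this is a dead end. In $\mathcal I_1$, any later deviation from $\sigma$ fails at once by (N7). The conflict set contains the deviating variable, because the rest of the assignment agrees with a solution. So CBJ reaches $\sigma$ in $O(n)$ further calls. Summing over the at most $m+1$ values of $z$ gives the bounds. ∎

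We next show that a call to the propagator says little about $w$. For a partial assignment $\rho$, let $S$ be the set of $v$-variables it assigns. Call $\rho$ *doubled* if it sets $u_{i,0}=u_{i,1}=1$ for some $i\in[m]$. Define a list $\mathcal L(\rho)\subseteq\{0,1\}^m$ consisting of:

- (a) the value of $z$, if $\rho$ assigns the whole $z$-block;
- (b) the string $w'$, if any, such that the variables $u_{i,b}$ with $i\le m$ that $\rho$ sets to 1 are exactly $A_{w'}$;
- (c) if $|S|<2m$, all $w'$ with $V(w')\subseteq S$;
- (d) if $|S|\ge2m$, all $w'$ such that $E(w')$ agrees with $\rho$ on $S$.

Let $P_0(\rho)$ report failure if $\rho$ contains a nogood from (N1)–(N4), or if $\rho$ is doubled and $|S|\ge2m$. Neither $\mathcal L$ nor $P_0$ depends on $w$.

**Lemma 5.** *Let $P$ be the propagator of $\mathcal I_0$ or $\mathcal I_1$, for any program and any $w$.*

1. *If $w\notin\mathcal L(\rho)$, then $P(\rho)=P_0(\rho)$.*
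2. *Whether $\rho$ contains a nogood from (N1)–(N4) can be decided in time $\mathrm{poly}(n)$, with one evaluation of $g$ and $\beta$ and one membership test in a set $Y(A)$.*

*Proof.* For part 1, item (a) excludes (N7) and (N8). There are three cases.

- If $|S|<2m$, then (N6) cannot apply, and (c) excludes (N5).
- If $|S|\ge2m$ and $\rho$ is doubled, then by (d) $\rho$ contains a nogood from (N6), so both predicates report failure.
- If $\rho$ is not doubled, then (N6) cannot apply, and (b) excludes (N5).

In the first and third cases both predicates reduce to (N1)–(N4).

For part 2, (N1) is checked directly. If no $u$-variable is assigned 0, then (N2)–(N4) do not apply. Otherwise let $A$ be the set of $u$-variables assigned 1, and let $i$ be the largest index such that $\rho$ contains $t_{\le i}=0$. If $i\ge p(A)+3$, then $\rho$ fails by (N4). If $i<p(A)+3$, no nogood belonging to a proper subset of $A$ applies. It remains to check (N2) and (N3) for $A$ itself, if $A$ is a non-halting state. ∎

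### 6.3 A matching query lower bound

**Theorem 2.** *Fix $\gamma\in(0,1]$. For all sufficiently large $T$ and all $J$ with $T^\gamma\le J\le T$, there is a family of static monotone instances on $n=O(\log T)$ variables such that:*

1. *on each instance, CBJ makes at most $T$ calls and at most $J$ jumps;*
2. *every quantum algorithm that decides satisfiability on the family with error at most $1/3$ makes $\Omega(\sqrt{TJ}/\log^3T)$ queries to $P$.*

*The queries may be arbitrary partial assignments, and the constants depend only on $\gamma$.*

*Proof.* *A hard function.* An input $X$ consists of $N$ Boolean tables, where $N$ is a power of 2. Each table is indexed by $\{0,1\}\times\{0,1\}^d$ and contains exactly one 1. The *value* of a table is the first coordinate of the position of that 1. Let $f(X)$ be the parity of the $N$ values.

Relate two inputs if they differ in just one table, and that table has different values in the two. Each input has $N2^d$ partners. At a position where two partners differ, the counts in Fact 2 are $2^d$ and 1. So $f$ needs $\Omega(N2^{d/2})$ queries.

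*The program.* Given inputs $X_1,\dots,X_m$, we compute $(f(X_1),\dots,f(X_m))$ using $\log N$ work registers placed after the outputs. Read the full/empty pattern of the work registers as a binary number $c$, with the last register least significant. Let $j$ be the first empty output register. Define:

- $g$ as the last empty work register, or $j$ if there is none;
- $\beta$ as the content of the last full work register, or 0 if there is none;
- $Y$ as the set of $\eta$ such that table $c+1$ of $X_j$ has its 1 at $(1,\eta)$.

A write to a work register increments $c$ and makes that register the last full one. By induction, $\beta$ is the parity of the first $c$ values of $X_j$, and the step writes the parity of the first $c+1$. When $c=N-1$, it writes $f(X_j)$ to output $j$ and empties the work registers. Hence $\mu=mN$.

The family consists of $\mathcal I_0$ and $\mathcal I_1$ for all $X_1,\dots,X_m$, with $w=(f(X_1),\dots,f(X_m))$.

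*Parameters.* Let
$$\lambda=\lceil8/\gamma\rceil,\qquad r=\lceil4\log T/\lambda\rceil,\qquad m=\lambda r,\qquad M=r2^\lambda.$$
Then $2^r\le2\sqrt J$. Let $2^d$ be the largest power of 2 that is at most $T/J$. Let $N$ be the largest power of 2 that is at most $c_0J/\log^3T$. Then $n=O(\log T)$, and for a small enough constant $c_0$, Lemma 4 gives part 1.

Index the $v$-variables by $[r]\times\{0,1\}^\lambda$. Split $w'$ into $r$ pieces $w'^{(i)}$ of $\lambda$ bits, and let $V(w')=\{(i,w'^{(i)}):i\in[r]\}$. By the AM–GM inequality, a set of fewer than $2m$ variables contains $V(w')$ for at most $(2\lambda)^r\le2^{m/2}$ strings $w'$, since $\lambda\ge8$. Fix a good $E$. For every $\rho$ we then have
$$|\mathcal L(\rho)|/2^m=O(2^{-m/2})=O(T^{-2}).\tag{1}$$

*The reduction.* Suppose a $q$-query algorithm decides satisfiability on the family. We may assume $q\le c_1T$ for a small constant $c_1$, since otherwise part 2 holds. We use the algorithm to compute $f(X)$.

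A *random shift* of an input translates each table by a random vector in $\{0,1\}\times\{0,1\}^d$. The vectors are uniform subject to their first coordinates having even sum. The result is uniform among the inputs with the same value of $f$.

Choose $w\in\{0,1\}^m$ and $s\in\{0,1\}$ uniformly. Independently for each $j$, let $X_j$ be a random shift of $X$ if $w_j=1$, and a random shift of a fixed 0-input if $w_j=0$. Run the algorithm on the instance $\mathcal I_s$ built from these inputs and this $w$, and accept if it answers $s$. We know $w$, so by Lemma 5(2) each query to $P$ costs $O(1)$ queries to $X$.

If $f(X)=1$, the program outputs $w$. The instance is then in the family, and by Lemma 3 we accept with probability at least $2/3$.

If $f(X)=0$, then $(X_1,\dots,X_m)$ is independent of $(w,s)$. Condition on these inputs, which fixes $P_0$. With oracle $P_0$, the algorithm answers $s$ with probability at most $1/2$. By Lemma 5(1) and (1), $\Pr[P(\rho)\ne P_0(\rho)]=O(T^{-2})$ for every $\rho$. By Fact 3 we accept with probability at most $1/2+O(q/T)\le7/12$.

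A constant number of repetitions therefore computes $f$. It follows that $q=\Omega(N2^{d/2})=\Omega(\sqrt{TJ}/\log^3T)$. ∎

A query to $F$, with conflicts minimized one variable at a time, can be simulated by $O(n)$ queries to $P$. So the lower bound also holds for access to $F$, with the loss of one more logarithmic factor. On these instances $L=O(\log T)$, and Theorems 1 and 2 match up to polylogarithmic factors. With $J=T$, Theorem 2 excludes a general query bound of $T^{1-\epsilon}2^{o(n)}$ for every $\epsilon>0$.

### 6.4 Explicit propagators

A *unique search problem* is given by a polynomial-time verifier. Each input $\xi$ specifies a witness length $m\le|\xi|$, and is promised to have exactly one accepted witness $w\in\{0,1\}^m$.

**Theorem 3.** *Suppose a deterministic algorithm solves a unique search problem in polynomial space and in time at most $\tau$, where $\tau$ is computable from $\xi$ in polynomial time. For every fixed $\epsilon>0$ there is a randomized polynomial-time map from $\xi$ to a Boolean circuit with the following property. With probability at least $1-2^{-m}$, the circuit is the propagator of a static monotone instance with exactly one solution, that solution begins with $w$, and CBJ finds it in*
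$$\tau^{1+\epsilon}\,2^{O(m/\sqrt{\log m})}\,\mathrm{poly}(|\xi|)$$
*calls.*

*Proof.* We use $\mathcal I_1$ with $d=0$, with every $Y(A)$ empty, and with a random $E$. Assume that $E$ is good.

*The program.* Encode the configurations of the algorithm by $K=\mathrm{poly}(|\xi|)$ bits, so that the final configuration begins with $w$. Let $\Phi$ be the successor map, which fixes final configurations. Put $B=\lceil K^{1/\epsilon}\rceil$ and $\bar h=\lceil\log_B\tau\rceil$. After the outputs, place groups of registers numbered $\bar h,\bar h-1,\dots,1$. Each group has $B$ slots of $K$ registers.

A *task of level $h$* writes a specified bit of $\Phi^{B^h}(c)$ into a specified empty register that precedes groups $h,\dots,1$. Here $c$ is the initial configuration or is stored in a slot before that register. A task of level 0 is a single step.

A task of level $h\ge1$ fills group $h$ from left to right by tasks of level $h-1$. Slot 1 receives $\Phi^{B^{h-1}}(c)$, and each later slot receives $\Phi^{B^{h-1}}$ applied to the preceding slot. The task then copies the required bit of slot $B$ to its target, which empties group $h$ again.

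The number of steps satisfies $\mu_h=BK\mu_{h-1}+1$, so $\mu_h\le2(BK)^h$. The program fills the outputs by $m$ tasks of level $\bar h$. Since $K\le B^\epsilon$, it takes
$$\mu\le2mB^{(1+\epsilon)\bar h}\le2m(B\tau)^{1+\epsilon}$$
steps.

The tasks in progress can be read from the state. Their targets are the first empty output register and the first empty registers of groups $\bar h,\bar h-1,\dots$, stopping at a full group or at level 0. So $g$ and $\beta$ are computable in polynomial time. States in which a group is not filled from the left never occur in the run. On these, let $g$ be the first empty output register and let $\beta=0$.

*The map $V$.* Take a field $\mathbb F$ of size $2^\lambda$, with $4m\le2^\lambda<8m$. Let $\Delta=\lceil m/\lambda\rceil$, and encode each $w'$ injectively as a polynomial over $\mathbb F$ of degree less than $\Delta$. Fix
$$r=\lfloor\sqrt{2m\Delta}\rfloor+1=O(m/\sqrt{\log m})$$
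distinct evaluation points. Index the $v$-variables by pairs of an evaluation point and a field element, and let $V(w')$ be the graph of the polynomial of $w'$ on these points.

Given any set $S\subseteq\mathbb F^2$, the Guruswami–Sudan algorithm [18] lists all polynomials of degree at most $\Delta$ that pass through more than $\sqrt{|S|\Delta}$ points of $S$. It runs in time polynomial in $|S|$ and $|\mathbb F|$. This computes item (c) of $\mathcal L(\rho)$. Item (d) is computed by Gaussian elimination and has at most $2M^2$ elements. So $\mathcal L(\rho)$ is computable in polynomial time.

*The circuit.* On input $\rho$, the circuit computes $\mathcal L(\rho)$ and runs the verifier on each member. If a member is accepted, it is $w$, and the circuit checks (N5)–(N7) directly and (N1)–(N4) by Lemma 5(2). If none is accepted, the circuit outputs $P_0(\rho)$. By Lemma 5(1) it computes $P$ exactly, although it was constructed without knowing $w$. Lemmas 3 and 4 complete the proof. ∎

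**Corollary 2.** *Suppose that, for some constant $\alpha<1$, a bounded-error quantum algorithm solves every uniquely satisfiable static monotone instance in time $T^\alpha\,\mathrm{poly}(s)$, given a circuit of size $s$ for its propagator. Then, for every $\epsilon>0$, every unique search problem as in Theorem 3 can be solved in quantum time $\tau^{\alpha+\epsilon}2^{o(m)}\mathrm{poly}(|\xi|)$.*

*Proof.* Run the algorithm on the circuit from Theorem 3 and read off the $z$-block of the solution. ∎

For example, let $w$ be the result of iterating an $m$-bit hash function $2^{m/4}$ times from a known value. Let the input include the image of $w$ under an injective one-way function, so that $w$ can be verified. A general polynomial speedup of backjumping would find $w$ polynomially faster than following the hash chain, for every choice of the two functions.

## 7 Conclusions

For solvers whose only look-back is conflict-directed backjumping, the worst-case quantum query complexity is $\sqrt{TJ}$ when $J\ge T^{\Omega(1)}$, up to factors polynomial in the depth. Quantum branch-and-infer search therefore keeps a polynomial advantage in $T$ when the solver makes $T^{1-\Omega(1)}$ jumps, and can lose all of it when jumps are frequent. The lower bound applies to any black-box scheme intended for a class of solvers that includes CBJ.

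We have not optimized the polynomial in $L$ in Theorem 1. Our hard instances use a purpose-built propagator, so a better speedup may exist for formulas of small clause width or for particular global constraints. Our results also do not determine the speedup available to a solver that records nogoods permanently, since recording changes the run on our instances. Finally, measuring $J_\theta$ on benchmark problems would show where Corollary 1 gives an advantage.
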